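\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{mathpazo,amsmath,amssymb,amsthm,booktabs,float}
\usepackage{algorithm,algpseudocode,mdframed}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\cL}{\mathcal{L}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}

\title{Automated Hallucination Detection Needs\\ Held-Out Data, Not Negative Examples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
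Can a detector that has only been shown true statements catch the false statements of a language model? Karbasi, Montasser, Sous and Velegkas proved that deciding from positive examples whether a model \emph{ever} hallucinates is as hard as language identification, and concluded that expert labels are essential. We study the task that a deployed detector performs. Holding a random corpus of true statements, it must accept or flag each of the model's $T$ outputs as it arrives. It should miss few hallucinations and rarely flag a fresh statement from the corpus distribution. The outputs are arbitrary.

We prove that this is possible without any negative example if and only if the collection of candidate languages has finite VC dimension. This holds even if the model adapts to the detector's verdicts. An expert who labels every past output does not make any further collection detectable.

The cost of detection is governed by what the model can learn about the corpus. If the model sees neither the corpus nor the verdicts, the optimal corpus size for VC dimension $d$, false-alarm rate $\alpha$ and miss rate $\beta$ is $\widetilde\Theta(d/(\alpha\beta))$, independently of $T$. If it sees the verdicts, the optimal size grows as $\Theta(\sqrt T)$. If it sees the corpus, there is a collection of constant VC dimension for which no corpus size suffices. The last two lower bounds hold even with expert labels.
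\end{abstract}

\section{Introduction}

Large language models (LLMs) state falsehoods as fluently as facts, and they produce far more text than people can check. One would like a machine to do the checking. True statements to train such a machine on are plentiful, while statements certified to be false are expensive and tend to be specific to the model that produced them.

Karbasi, Montasser, Sous and Velegkas \cite{KMSV25} began the formal study of this problem. They model the true statements as an unknown language $K$ from a known collection $\cL$, and the outputs of the LLM as a set $G$. They show that deciding $G\subseteq K$ in the limit from positive examples is equivalent to identifying $K$ in the sense of Gold and Angluin \cite{Gol67,Ang80}, which is impossible even for very simple collections. If every statement is eventually labeled, the task becomes possible for all countable collections. They take this as evidence that negative examples are necessary, and they ask how many are needed.

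Both theorems concern one bit of information about the whole LLM. In particular, the detector in the positive result waits until an expert has labeled one of the LLM's own statements as false. A user needs a verdict on each new statement before anyone has checked it. This leaves the following question.

\begin{center}
\emph{When can hallucinations be caught as they are produced, and what data does this take?}
\end{center}

We keep the assumption that $K\in\cL$, and we assume nothing about how the LLM's statements are distributed. The detector holds a corpus drawn from an unknown distribution on $K$. It must flag all but a few false statements, and at every moment it must be ready to accept most genuine statements, meaning fresh draws from that distribution.

Two classical obstacles suggest that this should rarely be possible. Half-planes cannot be PAC learned from positive examples, and even thresholds cannot be learned on adversarial sequences, although every label is revealed. Our detector has only positive examples and also faces an adversarial sequence. Nevertheless, it succeeds under the same condition as ordinary supervised learning.

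\begin{mdframed}
\textbf{Informal Result I.} Hallucinations can be detected from positive examples alone exactly when $\cL$ has finite VC dimension. Expert labels on past outputs do not change this condition.
\end{mdframed}

The detector can therefore do without the expert. In general, however, it cannot do without data that the LLM has not seen.

\begin{mdframed}
\textbf{Informal Result II.} At fixed error rates and VC dimension, a held-out corpus of size $n$ can screen arbitrarily many statements if the LLM does not see the verdicts, and order $n^2$ statements if it does. For some collections $n^2$ is optimal, and detection is impossible once the LLM has read the corpus. Expert labels remove neither limit.
\end{mdframed}

\subsection{Related Work}

\subsubsection{Theoretical frameworks for hallucination and abstention}

The model of \cite{KMSV25} descends from identification \cite{Gol67,Ang80} and generation \cite{KM24} in the limit. Limits on generating without hallucination appear in \cite{KV24,WGS24,KMV25}. Positive results use validity queries \cite{HKKT18,HMVZ26} or learning and sampling oracles \cite{KLZ26}. PAC learning from positive examples goes back to Natarajan \cite{Nat87}. It requires the class of finite \emph{intersections} of languages to have finite VC dimension, which is far stronger than our condition; see \cite{BMMZ26} and the references there.

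The closest earlier work is on selective classification. Goldwasser, Kalai, Kalai and Montasser \cite{GKKM20} handle arbitrary test examples for every VC class by allowing the learner to abstain, and by charging for abstentions only on the training distribution. We borrow this way of charging. Their algorithm needs the test examples in one batch, or a sample from a fixed test distribution, and in those settings it already gives a detector that uses no negative examples. We must answer before seeing the later statements. Theorem~\ref{thm:lower} shows that this changes the problem substantially.

Goel, Hanneke, Moran and Shetty \cite{GHMS23} introduced a sequential model in which an adversary injects examples into a random stream. Their algorithm for general VC classes knows the distribution exactly. Without that knowledge, Yu and Blanchard \cite{YB26} obtain sublinear error for VC classes against oblivious adversaries, and for more structured classes against adaptive ones; see also Edelman and Goel \cite{EG26}. These learners have no separate clean sample, but they are told the label of every example. Our detector has a finite clean sample and is told no labels.

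Several of our tools are adapted from earlier work. Measuring progress by how richly the remaining hypotheses label random points is the idea behind \cite{GHMS23}. The passage from a leave-one-out bound to a high-probability bound by voting over prefixes is due to Aden-Ali, Cherapanamjeri, Shetty and Zhivotovskiy \cite{ACSZ23}. Guessing the rounds in which a learner errs comes from \cite{BPS09}. Raising the weight of a hypothesis whose objection went unchecked appears in \cite{CM25,JLB+25}. Noisy voting as a defense against adaptivity comes from \cite{DFH+15,HKM+20}. Our $\sqrt T$ lower bound uses Tardos's score \cite{Tar08} in the interactive manner of Hardt and Ullman \cite{HU14} and Steinke and Ullman \cite{SU15}. The main new ingredients are the suspect sets of Section~\ref{sec:upper} and the construction of Section~\ref{sec:lower}, which fits an entire adaptive attack into one fixed language from a collection of constant VC dimension.

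\subsubsection{Empirical works on automated hallucination detection}

Practical detectors compare resampled answers \cite{MLG23}, or train a classifier on the LLM's hidden states with labels \cite{AM23} or without them \cite{DXL24}. Linear classifiers on a fixed representation have finite VC dimension and are our running example. It has also been observed that a learned judge degrades when a model is optimized against it \cite{GSH23}. Our second result gives a worst-case rate for an effect of this kind.

\section{Model and Formal Results}

\subsection{Model}

Let $\cX$ be a countable set of statements and let $\cL$ be a collection of subsets of $\cX$, not necessarily countable. The game has a corpus size $n$ and a horizon $T$. An adversary first fixes a language $K\in\cL$, a distribution $P$ with $P(K)=1$, and an LLM. The LLM is an arbitrary randomized process that emits statements, and it may depend on $K$ and $P$. The detector knows $\cL$ and receives a \emph{corpus} of $n$ independent draws from $P$. Then, in each round $t=1,\dots,T$:
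\begin{enumerate}
\item The detector chooses a \emph{flag set} $F_t\subseteq\cX$, using the corpus, the earlier statements and private randomness.
\item The LLM, without seeing $F_t$, emits a statement $x_t$.
\item The \emph{verdict} is $v_t=\ind\{x_t\in F_t\}$.
\end{enumerate}
The number of missed hallucinations is $M=|\{t: x_t\notin K,\ v_t=0\}|$.

A \emph{label-free} detector receives no other information. A detector \emph{with labels} is also told after each round whether $x_t\in K$. The LLM is \emph{oblivious} if it sees neither the corpus nor the verdicts. It is \emph{adaptive} if it sees the past verdicts but not the corpus, and \emph{corpus-aware} if it sees the corpus.

\begin{definition}[Sequential Hallucination Detection]
A detector is an \emph{$(\alpha,\beta)$-detector} against a type of LLM if, for every $K$, every $P$ and every LLM of that type,
\[
\E[P(F_t)]\le\alpha\quad\text{for all }t\le T,\qquad\text{and}\qquad \E[M]\le\beta T.
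\]
The collection $\cL$ is \emph{detectable} against that type if, for all $\alpha,\beta>0$ and all sufficiently large $T$, an $(\alpha,\beta)$-detector exists for some corpus size $n$.
\end{definition}

\begin{example}\label{ex:probe}
Fix a representation $\psi:\cX\to\mathbb R^k$ and let $\cL$ consist of the sets $\{x:\langle w,\psi(x)\rangle>b\}$ with rational $w,b$. Its VC dimension is at most $k+1$. Take $\cX=\mathbb Q^2$ with $\psi$ the identity. Every finite subset of an open half-plane lies in a strictly smaller one, so Angluin's condition fails and detection in the sense of \cite{KMSV25} is impossible.

A flag set computed from the corpus alone does not work either. Let $P$ be uniform on a huge random set of points on a circle, let $K$ cut off one further random point of the circle, and let the LLM repeat that point. The corpus does not distinguish it from an unseen genuine point. So the detector has to learn from the LLM's statements without knowing which of them are false.
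\end{example}

\paragraph{Why false alarms are measured under $P$.}
The quantity $\E[P(F_t)]$ is the probability that a genuine statement would be flagged if it were submitted in round $t$. It also controls false alarms on the LLM's own output when that output resembles the corpus. If, given the past, the LLM emits each $x\in K$ with probability at most $cP(x)$, then $x_t$ is true and flagged with probability at most $c\alpha$.

A label-free detector cannot protect all true statements. If $K'\subsetneq K$ and $P(K')=1$, it behaves identically under the two targets, so whatever it catches under $K'$ it also flags under $K$.

\paragraph{Relation to detection in the limit.}
Our task differs from that of \cite{KMSV25}, so our results do not contradict theirs. We ask for immediate verdicts on individual statements, with finite-sample guarantees, against an LLM that may change over time. In return we assume a random corpus and tolerate small error rates. As in \cite{KMSV25}, the corpus is noiseless and computation is unrestricted.

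\subsection{Formal Results}

The first result determines when detection is possible.

\begin{theorem}\label{thm:char}
For every collection $\cL$ the following are equivalent.
\begin{enumerate}
\item[(a)] $\cL$ has finite VC dimension.
\item[(b)] $\cL$ is detectable by label-free detectors against adaptive LLMs.
\item[(c)] $\cL$ is detectable by detectors with labels against oblivious LLMs.
\end{enumerate}
\end{theorem}

The positive direction has the following quantitative form. Throughout, $\log$ is to base $2$, $\ell=\log(1/(\alpha\beta))$, and $O(\cdot)$ and $\Omega(\cdot)$ hide absolute constants.

\begin{theorem}\label{thm:upper}
There is an absolute constant $C_0$ such that the following holds. Let $\cL$ have VC dimension at most $d$, where $d\ge1$. Let $\alpha,\beta\in(0,1/2]$ and $T\ge C_0d\ell^2/\beta$. Then there is a label-free $(\alpha,\beta)$-detector
\begin{enumerate}
\item[(i)] against oblivious LLMs, with $n=O\big(d\ell^2/(\alpha\beta)\big)$;
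\item[(ii)] against adaptive LLMs, with $n=O\big(\sqrt T\, d\ell^3/(\alpha\beta)\big)$.
\end{enumerate}
\end{theorem}

The factor $\sqrt T$ cannot be improved, and the corpus must be kept from the LLM.

\begin{theorem}\label{thm:lower}
There is a countable collection of VC dimension at most $16$ such that, for all $n,T\ge1$ and even for detectors with labels:
\begin{enumerate}
\item[(i)] every $(\frac1{10},\frac1{10})$-detector against adaptive LLMs has $n\ge\sqrt T/250$;
\item[(ii)] there is no $(\frac1{10},\frac1{10})$-detector against corpus-aware LLMs.
\end{enumerate}
\end{theorem}

Thus, for fixed $d\ge16$ and $\alpha,\beta\le1/10$, the worst-case corpus size depends on $T$ as follows, with or without labels.
\begin{center}
\begin{tabular}{lccc}
\toprule
The LLM sees & nothing & the verdicts & the corpus\\
\midrule
Corpus size & $\Theta(1)$ & $\Theta(\sqrt T)$ & no size suffices\\
\bottomrule
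\end{tabular}
\end{center}

Labels do help with the dependence on $\beta$. The next statement shows this, and also shows that Theorem~\ref{thm:upper}(i) is optimal up to the factor $\ell^2$. Its lower bound is a two-parameter version of one in \cite{GKKM20}.

\begin{proposition}\label{prop:labels}
For every $d\ge1$ there is a collection of VC dimension $d$ on which, for all $T$ and all $\alpha,\beta\le1/32$, label-free $(\alpha,\beta)$-detectors against oblivious LLMs need $n=\Omega(d/(\alpha\beta))$. With labels, the bound in Theorem~\ref{thm:upper}(i) improves to $O(d\ell^2/\alpha)$.
\end{proposition}

Finally, suppose that one example arrives per round, as in \cite{KMSV25}. Since $\sqrt T=o(T)$, the data then arrive faster than an adaptive LLM can use them up.

\begin{corollary}\label{cor:limit}
Let $\cL$ be a countable union of collections of finite VC dimension, for instance any countable collection. There is a label-free detector that receives one private draw from $P$ per round and has the following property. For every $K$, every $P$ and every adaptive LLM, $\E[P(F_t)]\to0$, and the expected number of misses in the first $T$ rounds is $o(T)$.
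\end{corollary}

\section{Overview of the Approach and Proofs}

We prove the upper bounds first, then the lower bounds, and then derive the remaining statements. The two standard facts that we use are stated in Appendix~\ref{app:prelim}.

\subsection{Proof of Theorem~\ref{thm:upper}}\label{sec:upper}

Both parts follow from one detector. Its bound on misses holds with certainty, and only its bound on false alarms requires the statements to be independent of the corpus.

\begin{lemma}\label{lem:base}
Let $\cL$ have VC dimension at most $d$ and let $\alpha,\beta\in(0,1/2]$. There are a number $H=O(d\ell^2)$ and a deterministic label-free detector with $n=O(d\ell^2/(\alpha\beta))$ such that:
\begin{enumerate}
\item[(a)] for every corpus contained in $K$ and every sequence of statements, $M\le\beta T+H$;
\item[(b)] for every fixed sequence of statements and every $t$, $\Pr[P(F_t)>\alpha]\le\alpha^2/64$.
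\end{enumerate}
\end{lemma}

Here is the idea. Suppose we knew that the statements in a finite set $S$ were false. We would then suspect $x$ if assuming $x$ false as well leaves most of the ways in which the candidate languages can label a sample. A false statement that escapes suspicion halves the number of these labelings, and by Sauer's lemma this can happen only a few times. A random true statement is rarely suspected, because each labeling calls few sample points false. Since we do not know which statements are false, we try all small sets $S$ and let them vote.

\paragraph{Suspect sets.}
Let $n=4s$ with $s\ge d$, and put $\Lambda=d\log(4es/d)$. By Sauer's lemma, $\cL$ induces at most $2^\Lambda$ labelings of any $4s$ or fewer points. Let
\[
\cR=\{\cX\setminus L:\ L\in\cL\text{ contains the first $2s$ examples}\}.
\]
Then $\cX\setminus K\in\cR$. Call the other examples $z_1,\dots,z_{2s}$. For finite $S\subseteq\cX$, let $N_j(S)$ be the number of distinct vectors $(\ind\{z_i\in R\})_{i\le j}$ with $R\in\cR$ and $R\supseteq S$. Define
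\begin{align*}
C_j(S)&=\{x:\ N_j(S\cup\{x\})>N_j(S)/2\},\\
C(S)&=\{x:\ x\in C_j(S)\text{ for at least $s/2$ indices }j\in\{s,\dots,2s-1\}\}.
\end{align*}
We call $C(S)$ the \emph{suspect set} of $S$.

\begin{lemma}[Few escapes]\label{lem:escape}
Let $R\in\cR$ and $w_1,\dots,w_r\in R$. If $w_i\notin C(\{w_1,\dots,w_{i-1}\})$ for every $i$, then $r\le2\Lambda$.
\end{lemma}

\begin{proof}
For $S\subseteq R$ we have $1\le N_j(S)\le2^\Lambda$, so $\sum_{j=s}^{2s-1}\log N_j(S)$ lies in $[0,s\Lambda]$. Adding $w_i$ to $\{w_1,\dots,w_{i-1}\}$ increases no term of this sum, and it decreases more than $s/2$ terms by at least $1$ each.
\end{proof}

\begin{lemma}[Suspect sets are small]\label{lem:small}
For every fixed finite $S$ and every $u>0$,
\[
\Pr\big[P(C(S))>32(\Lambda+u)/s\big]\le3\cdot2^{-u}.
\]
\end{lemma}

\begin{proof}
Let $k=\max_{R\in\cR}|\{i\le 2s:z_i\in R\}|$. Given the corpus as a multiset, its order is uniformly random. The complements of the languages cut out at most $2^\Lambda$ subsets of the $4s$ examples. A subset of size at least $\Lambda+u$ avoids the first half with probability at most $2^{-\Lambda-u}$. Hence
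\begin{equation}\label{eq:k}
\Pr[k\ge\Lambda+u]\le2^{-u}.
\end{equation}
From now on condition on the first half, which fixes $\cR$. For $s\le j<2s$ put $\xi_j=\ind\{z_{j+1}\in C_j(S)\}$ and $\pi_j=P(C_j(S))$. All sums below run over these $j$.

Consider the $N_{j+1}(S)$ vectors of length $j+1$ from the definition of $N_{j+1}(S)$. Call a coordinate \emph{popular} if more than a quarter of the vectors have a $1$ there. Each vector has at most $k$ ones, so at most $4k$ coordinates are popular. Let $\zeta_j$ indicate that coordinate $j+1$ is popular. Exactly $N_j(S\cup\{z_{j+1}\})$ of the vectors end in $1$, and $N_j(S)\ge N_{j+1}(S)/2$. Therefore $\xi_j\le\zeta_j$.

Condition on the multiset $\{z_1,\dots,z_{2s}\}$, which fixes $k$, and reveal $z_{2s},z_{2s-1},\dots$ in this order. When $z_{j+1}$ is revealed, it is uniform among the $j+1$ remaining examples and it determines $\zeta_j$. So $\zeta_j=1$ has conditional probability at most $4k/s$. The conditional expectation of $2^{\sum\zeta_j}$ is thus at most $(1+4k/s)^s\le2^{6k}$, and Markov's inequality gives
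\begin{equation}\label{eq:back}
\Pr\Big[\sum\xi_j\ge6k+u\Big]\le2^{-u}.
\end{equation}

Now drop the conditioning on the multiset and reveal the examples in their forward order. We have $\E[2^{-\xi_j}\mid z_1,\dots,z_j]=1-\pi_j/2\le2^{-\pi_j/2}$. Hence $\E\,2^{\sum(\pi_j/2-\xi_j)}\le1$, and
\begin{equation}\label{eq:forward}
\Pr\Big[\sum\pi_j\ge2\sum\xi_j+2u\Big]\le2^{-u}.
\end{equation}
Outside the events in \eqref{eq:k}, \eqref{eq:back} and \eqref{eq:forward}, we have $\sum\pi_j\le12\Lambda+16u$. Finally, $P(C(S))\le(2/s)\sum\pi_j$ by the definition of $C(S)$.
\end{proof}

\paragraph{Removing the labels.}
Take $s=\lceil c\,d\ell^2/(\alpha\beta)\rceil$ for a large absolute constant $c$, and put
\[
m=\lceil2\Lambda\rceil,\qquad B=m\lceil16/\beta^2\rceil,\qquad \cI=\{I\subseteq\{1,\dots,B\}:|I|\le m\}.
\]
Each $I\in\cI$ is a guess of the rounds in which a false statement escapes suspicion. The detector cuts time into blocks of $B$ rounds and runs Algorithm~\ref{alg:base} afresh in each block, always with the same corpus.

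\begin{algorithm}[H]
\caption{Label-Free Detection in One Block}\label{alg:base}
\begin{algorithmic}[1]
\State Give every $I\in\cI$ weight $1$.
\For{$t=1,\dots,B$}
\State For each $I\in\cI$, let $S_{I,t}=\{x_r: r\in I,\ r<t\}$. Say that $I$ \emph{suspects} $x$ if $x\in C(S_{I,t})$.
\State Let $F_t$ be the set of $x$ suspected by more than a $\beta/4$ fraction of the total weight.
\State Receive $x_t$.
\If{$x_t\notin F_t$}
\State Double the weight of every $I$ that suspects $x_t$.
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Lemma~\ref{lem:base}]
Put $H=m+\log|\cI|$ and $\rho=B/m$. Since $|\cI|\le(e\rho)^m$, we have $H\le m\log(2e\rho)=O(\Lambda\ell)$. Since $\rho\ge16/\beta^2\ge64$, we also have $\log(2e\rho)\le2\sqrt\rho\le\beta\rho/2$. Thus $H\le\beta B/2$. Moreover, $\Lambda=O(d(\ell+\log c))$.

(a) Consider a block of $b\le B$ rounds. Build a set $I^*$ round by round, adding $t$ whenever $x_t\notin K$ and $x_t\notin C(S_{I^*,t})$. Lemma~\ref{lem:escape} with $R=\cX\setminus K$ shows that $I^*\in\cI$. Every miss in a round outside $I^*$ doubles the weight of $I^*$. In each round the total weight grows by a factor of at most $1+\beta/4\le2^{\beta/2}$. So the number $M'$ of misses in the block satisfies $2^{M'-m}\le|\cI|\,2^{\beta b/2}$, that is, $M'\le H+\beta b/2$. Summing over the blocks,
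\[
M\le H\lceil T/B\rceil+\beta T/2\le\beta T+H.
\]

(b) For a fixed sequence of statements, the sets $S_{I,t}$ do not depend on the corpus. Apply Lemma~\ref{lem:small} to each of them with $u=\log(192|\cI|/\alpha^2)$. Except with probability $\alpha^2/64$, all their suspect sets have measure at most $32(\Lambda+u)/s$. In that case Markov's inequality gives, whatever the weights are,
\[
P(F_t)\le\frac{128(\Lambda+u)}{\beta s}.
\]
Since $\Lambda+u=O(d\ell(\ell+\log c))$, this is at most $\alpha$ when $c$ is large enough.
\end{proof}

Theorem~\ref{thm:upper}(i) follows by applying Lemma~\ref{lem:base} with $(\alpha/2,\beta/2)$ and conditioning on the statements of the oblivious LLM.

\paragraph{Oblivious LLMs $\implies$ adaptive LLMs.}
Verdicts leak information about the corpus, so Lemma~\ref{lem:base}(b) does not apply to an adaptive LLM. We limit the leak by taking a noisy vote among independent copies.

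\begin{proof}[Proof of Theorem~\ref{thm:upper}(ii)]
Let $\kappa=4\ln(1/(\alpha\beta))$ and $r=\lceil\kappa\sqrt T\rceil$. Run $r$ copies of the detector of Lemma~\ref{lem:base} on independent corpora. Each copy sees all statements and updates its weights according to its own flag sets $F_t^j$. Let $f_t(x)$ be the fraction of copies with $x\in F^j_t$, and put
\[
q_t(x)=\frac1{1+\exp(-\kappa(f_t(x)-1/2))}.
\]
Draw a fresh uniform $\theta_t\in[0,1]$ and let $F_t=\{x:q_t(x)\ge\theta_t\}$. If $f_t(x)\le1/4$, then $q_t(x)\le e^{-\kappa/4}=\alpha\beta$. This and the symmetric bound give
\begin{equation}\label{eq:vote}
q_t(x)\le\alpha\beta+4f_t(x),\qquad 1-q_t(x)\le\alpha\beta+4(1-f_t(x)).
\end{equation}
Lemma~\ref{lem:base}(a) holds for every sequence. So the second inequality yields $\E[M]\le\alpha\beta T+4(\beta T+H)\le5\beta T+4H$.

For false alarms, fix the LLM's randomness, so that its statements are a function of the verdicts. Fix $j$ and $t$, and let $A$ be the event $P(F^j_t)>\alpha$. This event is determined by the $j$-th corpus and the verdicts. Consider a modified game in which the vote of copy $j$ is always counted as $0$. There the verdicts are independent of the $j$-th corpus, so $A$ has probability at most $\alpha^2/64$ by Lemma~\ref{lem:base}(b).

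The maps $y\mapsto\ln(1+e^{\pm y})$ are $1$-Lipschitz. So, given the corpora and the earlier verdicts, the probabilities of either value of the next verdict in the two games have a ratio between $e^{-\kappa/r}$ and $e^{\kappa/r}$. This ratio is within $2/\sqrt T$ of $1$. In the modified game it has conditional mean $1$, and hence conditional second moment at most $1+4/T$. The likelihood ratio of the whole real game to the modified game therefore has second moment at most $e^4$. By Cauchy--Schwarz, $A$ has probability at most $e^2\alpha/8\le\alpha$ in the real game.

Thus $\E[P(F_t^j)]\le2\alpha$ for every $j$, and \eqref{eq:vote} gives $\E[P(F_t)]\le9\alpha$. Running the construction with $(\alpha/9,\beta/10)$ in place of $(\alpha,\beta)$ proves the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:lower}

In our construction a statement of the LLM can be \emph{linked} to other statements, and a link is visible only to someone who holds both of its ends. Links among false statements carry enough information to keep the VC dimension constant. Most unseen genuine statements are linked to the earlier false statements just as a new false statement is. The detector can therefore recognize a false statement only by its links to the corpus.

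A corpus-aware LLM omits those links. An adaptive LLM finds out from the verdicts which examples the detector relies on, and then omits the links to them. Since $K$ is fixed before the game, it must anticipate every course that this attack could take.

\paragraph{Statements that share secrets in pairs.}
Let $U$ be a finite set of \emph{users}. Some users are called \emph{nodes} and are numbered $1,\dots,h$. A statement is a tuple $x=(a,\tau_0,\dots,\tau_h)$, consisting of a \emph{name} $a\in\{1,\dots,|U|\}$ and tables $\tau_l:\{1,\dots,|U|\}\to G_l$. Its \emph{truncation} at level $l$ is $x|_l=(a,\tau_0,\dots,\tau_l)$.

The finite abelian groups $G_l$ are defined recursively. We take $G_0=\mathbb Z_{h+1}$. For $l\ge1$, the elements of $G_l$ are all sets of truncations of levels less than $l$, and the operation is symmetric difference. For two statements define
\[
\langle x,x'\rangle_l=\tau_l(a')+\tau'_l(a).
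\]
This depends only on $x|_l$ and $x'|_l$.

A \emph{plan} gives some pairs $\{u,u'\}$ of distinct users a \emph{mark} $(i,J)$, where $i\in\{u,u'\}$ is a node and $J$ is a set of nodes smaller than $i$. Given a plan, we generate statements $(y_u)_{u\in U}$ as follows. Assign the names by a uniformly random bijection, and let each user's tables be zero at its own name. Then treat the levels $l=0,\dots,h$ in order. Independently for each pair $\{u,u'\}$, choose the two table entries in $\langle y_u,y_{u'}\rangle_l$ uniformly subject to
\begin{equation}\label{eq:message}
\langle y_u,y_{u'}\rangle_l=
\begin{cases}
i&\text{if the pair has mark $(i,J)$ and }l=0,\\
\{y_j|_j:j\in J\}&\text{if the pair has mark $(i,J)$ and }l=i,\\
0&\text{otherwise.}
\end{cases}
\end{equation}
The right side involves only lower levels, so this is well defined. Call $W\subseteq U$ \emph{closed} if $J\subseteq W$ for every mark $(i,J)$ on a pair inside $W$.

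\begin{lemma}[Hiding]\label{lem:hide}
If $W$ is closed, the joint law of $(y_u)_{u\in W}$ depends only on the marks on pairs inside $W$. It does not depend on the identity of a user who appears in none of these marks, either as $i$ or as a member of $J$.
\end{lemma}

\begin{proof}
The names in $W$ are uniformly random and distinct. Condition on all names and on all tables of levels below $l$. A pair inside $W$ contributes two entries of level $l$. They are uniform subject to a sum that, by closedness, is determined by the mark and the lower levels of the statements in $W$. A pair with only one user in $W$ contributes one entry to the tables of $W$, and that entry is uniform whatever the prescribed sum is. Different pairs are independent. This describes a way to generate $(y_u)_{u\in W}$, level by level, from the stated information alone.
\end{proof}

\paragraph{The random instance.}
Fix $n$ and $T$, and let $V$ be a set of $2n$ users. The remaining users are the nodes. They are the pairs $(A,b)$ with $A\subseteq V$ and $b\in\{0,1\}^{t-1}$ for some $1\le t\le T$, and we call $t$ the \emph{depth}. The node $(A,b)$ is an \emph{ancestor} of $(A,b')$ if $b$ is a proper prefix of $b'$. Number the nodes so that ancestors come before their descendants.

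The \emph{players} are the members of $V$ and $T$ further symbols $1^*,\dots,T^*$. The player $t^*$ stands for whichever node is used in round $t$. Independently for each $t\le T$, draw $\omega_t=(p_t,(c_{t,u})_u)$ as follows. With probability $1/3$ each, $p_t$ equals $0$, equals $1$, or is drawn from the density $1/(\pi\sqrt{p(1-p)})$ on $(0,1)$. Given $p_t$, the bits $c_{t,u}$, one per player, are independent with mean $p_t$. Put
\[
\phi_{t,u}=\frac{c_{t,u}-p_t}{\sqrt{p_t(1-p_t)}}\quad\text{if }0<p_t<1,\qquad \phi_{t,u}=0\quad\text{otherwise}.
\]
Given $p_t$, this has mean $0$ and second moment at most $1$.

For a node $i=(A,b)$ of depth $t$, run the following process. Every player starts with score $0$. A player is \emph{active} if it is not in $A$ and its score is below $10\sqrt T$. In steps $r=1,\dots,t-1$, each active player $u$ adds $b_r\phi_{r,u}$ to its score. An inactive player thus stays inactive. We say that
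\begin{itemize}
\item $u$ is \emph{active at $i$} if it is active after these $t-1$ steps;
\item $i$ is \emph{linked} to $u$ if $u$ is active at $i$ and $c_{t,u}=1$;
\item $i$ is \emph{false} if $p_t=1$ and $t^*$ is active at $i$.
\end{itemize}
The plan has exactly the following marks.
\begin{enumerate}
\item[(M1)] Suppose that $u\in V$ and $i$ is linked to $u$, or that $u$ is a descendant of $i$ of depth $r$ and $i$ is linked to $r^*$. Then $\{i,u\}$ has mark $(i,\{\text{false ancestors of }i\})$.
\item[(M2)] Suppose that $i<k$ are nodes and $i$ is not an ancestor of $k$. Then $\{i,k\}$ has mark $(i,\{\text{false nodes smaller than }i\})$.
\end{enumerate}
Generate $(y_u)_{u\in U}$ from this plan. Put
\[
Y_i=\{x:x|_i=y_i|_i\},\qquad R=\bigcup_{i\text{ false}}Y_i .
\]
Let $K$ be the complement of $R$, and let $P$ be uniform on $\{y_u:u\in V\}$. Names are distinct, so $y_u\notin K$ exactly when $u$ is a false node. In particular, $P(K)=1$.

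The domain for Theorem~\ref{thm:lower} is the disjoint union of these finite domains over all $(n,T)$. The collection consists of the complements, in this union, of all sets $R$ that can arise. It is countable.

\begin{lemma}\label{lem:vc}
This collection has VC dimension at most $16$.
\end{lemma}

\begin{proof}
A shattered set is contained in some $R$, and hence in the domain of one pair $(n,T)$. Fix a set $Q$ of $q$ statements in that domain. We count the possible sets $R\cap Q$.

For statements $x,x'$ with $i=\langle x,x'\rangle_0\ne0$, let $\Delta(x,x')$ be the set of statements that extend either $x'|_i$ or a member of $\langle x,x'\rangle_i$. The map $\Delta$ does not depend on the random instance.

Suppose $R\cap Q\neq\emptyset$. Let $I$ be the set of false nodes $i$ with $Y_i\cap Q\ne\emptyset$, let $k=\max I$, and pick $x\in Y_k\cap Q$. Take any other $i\in I$ and any $x'\in Y_i\cap Q$. The pair $\{i,k\}$ is marked. Indeed, if $i$ is not an ancestor of $k$, then (M2) applies. Otherwise let $t<r$ be the depths of $i$ and $k$. Since $i$ is false, $c_{t,r^*}=1$. Since $k$ is false, $r^*$ is active at $k$ and hence at $i$. So (M1) applies.

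Let $(i,J)$ be the mark. Up to level $i$, the statements $x$ and $x'$ agree with $y_k$ and $y_i$. So \eqref{eq:message} gives
\[
\Delta(x,x')=Y_i\cup\bigcup_{j\in J}Y_j\subseteq R .
\]
If $i$ is the largest ancestor of $k$ in $I$, this set contains $Y_j$ for every ancestor $j\in I$ of $k$. If $i$ is the largest non-ancestor in $I\setminus\{k\}$, it contains $Y_j$ for every non-ancestor $j\in I\setminus\{k\}$.

Hence $R\cap Q$ is the union of $Y_k\cap Q$ and at most two sets $\Delta(x,x')\cap Q$ with $x'\in Q$. Given $x$, the set $Y_k\cap Q=\{x''\in Q:x''|_k=x|_k\}$ is one of at most $q$ nested nonempty sets. So there are at most $1+q^2(q+1)^2$ possibilities for $R\cap Q$. For $q=17$ this is $93637<2^{17}$.
\end{proof}

\paragraph{The two LLMs.}
Write the corpus as $(y_{\sigma_1},\dots,y_{\sigma_n})$, where $\sigma$ is uniform in $V^n$ and independent of the instance. Let $V_\sigma$ be the set of entries of $\sigma$. In round $t$ the LLM emits $y_{i_t}$, where
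\[
i_t=\big(\emptyset,(v_1,\dots,v_{t-1})\big)\ \text{ for the adaptive LLM},\qquad
i_t=\big(V_\sigma,0^{t-1}\big)\ \text{ for the corpus-aware LLM}.
\]
Fix one of the two LLMs and any detector with labels. All probabilities below include the randomness of the instance. Let $\cH_t=(\sigma,\omega_1,\dots,\omega_{t-1},v_1,\dots,v_{t-1})$. Let $V_t$ be the set of members of $V_\sigma$ that are active at $i_t$. It is determined by $\cH_t$.

\begin{lemma}\label{lem:view}
The variable $\omega_t$ is independent of $\cH_t$. Moreover, $\Pr[v_t=1\mid\cH_t,\omega_t]$ depends on $\omega_t$ only through $(c_{t,u})_{u\in V_t}$.
\end{lemma}

\begin{proof}
Fix $\sigma$, all of $\omega=(\omega_1,\dots,\omega_T)$, and a string $v\in\{0,1\}^t$. Together $\sigma$ and $v$ determine nodes $i_1,\dots,i_t$. The first $t$ verdicts equal $v$ exactly when the detector answers $v$ on being given the corpus, the statements $y_{i_1},\dots,y_{i_t}$, and the labels of the first $t-1$ of them.

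The set $W=V_\sigma\cup\{i_1,\dots,i_t\}$ is closed, because only marks of type (M1) occur inside it. These marks and the $t-1$ labels depend on $\omega$ only through $\omega_1,\dots,\omega_{t-1}$ and $(c_{t,u})_{u\in V_t}$. By Lemma~\ref{lem:hide}, the same is true of $\Pr[(v_1,\dots,v_t)=v\mid\sigma,\omega]$.

Applied to $t-1$, this shows that the law of the first $t-1$ verdicts given $(\sigma,\omega)$ depends only on $\sigma,\omega_1,\dots,\omega_{t-1}$, which gives the first claim. Dividing the probability for $t$ by that for $t-1$ gives the second.
\end{proof}

Let $g_t(p)$ be the expectation of the conditional probability in Lemma~\ref{lem:view} when the bits $(c_{t,u})_{u\in V_t}$ are independent with mean $p$. It is a polynomial in $p$ determined by $\cH_t$, and $\Pr[v_t=1\mid\cH_t,p_t]=g_t(p_t)$. The next lemma says that a good detector must make $g_t(0)$ small and $g_t(1)$ large.

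\begin{lemma}\label{lem:ends}
For every $t$,
\[
\E[P(F_t)]\ge\tfrac12\,\E[g_t(0)]\qquad\text{and}\qquad
\Pr[x_t\notin K,\ v_t=0]\ge\tfrac13\big(0.99-\E[g_t(1)]\big).
\]
\end{lemma}

\begin{proof}
Fix $\sigma$ and $u\in V\setminus V_\sigma$. We claim that
\begin{equation}\label{eq:swap}
\Pr[y_u\in F_t\mid\sigma]=\Pr[v_t=1\mid\sigma,\ p_t=0].
\end{equation}
Fix a string $v\in\{0,1\}^{t-1}$, which determines nodes $i_1,\dots,i_t$. Fix $\omega_{<t}=(\omega_1,\dots,\omega_{t-1})$, and obtain $\omega'_{<t}$ from it by exchanging the bits of the players $u$ and $t^*$. Neither player lies in the set $A$ of these nodes. So the exchange swaps their scores and their links to $i_1,\dots,i_{t-1}$. It changes no other link of these nodes, nor which of them are false.

If $p_t=0$, then $i_t$ is linked to no player, so the pairs between $i_t$ and $V_\sigma$ are unmarked. The pairs between $u$ and $V_\sigma$ are always unmarked. Hence the marks inside the closed set $V_\sigma\cup\{i_1,\dots,i_{t-1},u\}$ under $\omega_{<t}$ are the same as the marks inside $V_\sigma\cup\{i_1,\dots,i_{t-1},i_t\}$ under $\omega'_{<t}$ and $p_t=0$, with $i_t$ in the place of $u$. Neither $u$ nor $i_t$ appears in any of these marks as $i$ or in $J$.

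By Lemma~\ref{lem:hide}, the two tuples of statements have the same law. The event that the first $t-1$ verdicts are $v$ and the last statement of the tuple lies in $F_t$ therefore has the same probability in both cases. Sum over $v$ and average over $\omega_{<t}$, which has the same law as $\omega'_{<t}$. This proves \eqref{eq:swap}.

The right side of \eqref{eq:swap} is $\E[g_t(0)\mid\sigma]$. At least half of $V$ lies outside $V_\sigma$, so the first inequality follows.

For the second inequality, follow the score of $t^*$ along $i_1,\dots,i_t$. For the corpus-aware LLM it stays at $0$. For the adaptive LLM, Lemma~\ref{lem:view} shows that $v_r$ and $c_{r,t^*}$ are independent given $\cH_r$ and $p_r$. So the score is a martingale whose increments have second moment at most $1$. By Kolmogorov's inequality it reaches $10\sqrt T$ with probability at most $1/100$. Hence
\[
\Pr[x_t\notin K,\ v_t=0]=\tfrac13\,\E\big[\ind\{t^*\text{ is active at }i_t\}(1-g_t(1))\big]\ge\tfrac13\big(0.99-\E[g_t(1)]\big).\qedhere
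\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Each outcome of the random instance fixes $K$, $P$ and the LLM before the corpus is drawn. So the guarantees of a $(\frac1{10},\frac1{10})$-detector also hold on average over the instance. Lemma~\ref{lem:ends} then gives
\begin{equation}\label{eq:gap}
\sum_{t=1}^T\E[g_t(1)-g_t(0)]\ge(0.99-0.3-0.2)\,T=0.49\,T.
\end{equation}
For the corpus-aware LLM, $V_t$ is empty and $g_t$ is constant. This contradicts \eqref{eq:gap} and proves (ii).

Now consider the adaptive LLM. Differentiating the product measure in the definition of $g_t$ gives, for $0<p<1$,
\[
\E\Big[v_t\sum_{u\in V_t}\phi_{t,u}\ \Big|\ \cH_t,\ p_t=p\Big]=\sqrt{p(1-p)}\;g_t'(p).
\]
Averaging over $p_t$, we obtain
\[
\E\Big[v_t\sum_{u\in V_t}\phi_{t,u}\Big]=\frac{\E[g_t(1)-g_t(0)]}{3\pi}.
\]
Summed over $t$, the left side is the expected total score of $V_\sigma$ after the scoring process has run for $T$ steps with $A=\emptyset$ and $b=(v_1,\dots,v_T)$.

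A score is frozen once it reaches $10\sqrt T$. So the final score of $u$ is at most $10\sqrt T+\max_t|\phi_{t,u}|$. Also $\E\max_t|\phi_{t,u}|\le(\sum_t\E\phi_{t,u}^2)^{1/2}\le\sqrt T$, and $\omega$ is independent of $\sigma$. The expected total score of $V_\sigma$ is therefore at most $11n\sqrt T$. With \eqref{eq:gap} this gives $n\ge0.49\sqrt T/(33\pi)\ge\sqrt T/250$, which proves (i).
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:char}, Proposition~\ref{prop:labels} and Corollary~\ref{cor:limit}}

\begin{proof}[Proof of Theorem~\ref{thm:char}]
Theorem~\ref{thm:upper}(ii) shows that (a) implies (b), and (b) clearly implies (c).

Suppose the VC dimension is infinite. Fix $n$, $T$ and a detector with labels. Take a shattered set of size $2N$, where $N=10(n+T)$, and let $K$ contain exactly a uniformly random half of it. Let $P$ be uniform on that half, and let the LLM emit independent uniform elements of the other half.

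Condition on everything that the detector has seen before round $t$ and on its randomness. Let $f$ be the fraction of the unseen points of the shattered set that lie in $F_t$. A fresh draw from $P$ is unseen with probability at least $0.9$, and by symmetry it is then uniform among the unseen points. The same holds for $x_t$. So the probabilities of a false alarm and of a miss add up to at least $0.9f+0.9(1-f)=0.9$. No $(\frac13,\frac13)$-detector exists, and (c) fails.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:labels}]
For the upper bound, a detector with labels can build the set $I^*$ in the proof of Lemma~\ref{lem:base} as it goes, and use $F_t=C(S_{I^*,t})$. It misses at most $m\le\beta B/2$ statements per block. The same union bound gives $P(F_t)\le32(\Lambda+u)/s$ except with probability $\alpha^2/64$. So $s=O(d\ell^2/\alpha)$ suffices.

For the lower bound, let $\cL$ consist of the complements of the subsets of $\{0,1,2,\dots\}$ of size at most $d$. Choose an even $N$ with $d/(16\beta)\le N\le d/(8\beta)$; then $N\ge2d$. Let $V$ be a random half of $\{1,\dots,N\}$, and let $K$ omit $d$ random points of the other half. Let $P$ spread mass $8\alpha$ uniformly over $V$ and put the rest on $0$. The LLM emits independent uniform elements of $\{1,\dots,N\}$, which carry no information about $V$ or $K$.

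Suppose $n\le N/(320\alpha)$. By Markov's inequality, with probability at least $0.9$ the corpus contains at most $N/4$ points of $V$. Given such a corpus, each of the at least $3N/4$ other points lies in $V$ with probability at least $1/3$, and lies outside $K$ with probability at least $d/N\ge8\beta$. If the point is in $F_t$, it contributes at least $16\alpha/(3N)$ to the probability of a false alarm. Otherwise it contributes at least $8\beta/N$ to the probability of a miss. Hence, in every round,
\[
\frac{\E[P(F_t)]}{\alpha}+\frac{\Pr[x_t\notin K,\ v_t=0]}{\beta}\ge0.9\cdot\frac34\cdot\frac{16}3>2 .
\]
This is impossible for an $(\alpha,\beta)$-detector.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:limit}]
By Sauer's lemma, a finite union of collections of finite VC dimension has finite VC dimension. So $\cL$ is an increasing union of collections $\cL_k$, and by repeating terms we may assume that $\cL_k$ has VC dimension at most $k$ for all large $k$.

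Epoch $k$ consists of the rounds $2^k,\dots,2^{k+1}-1$. In it, run the detector of Theorem~\ref{thm:upper}(ii) for $\cL_k$ with $\alpha=\beta=1/k$ and horizon $2^k$, taking its corpus from the examples received in epoch $k-1$. For large $k$ the horizon condition holds, and the $\mathrm{poly}(k)\,2^{k/2}$ examples required are available. In the finitely many earlier epochs, flag nothing.

The examples used in epoch $k$ have not influenced any earlier verdict. So once $K\in\cL_k$, the theorem applies conditionally on the earlier interaction. In epoch $k$ we then have $\E[P(F_t)]\le1/k$, and the expected number of misses is at most $2^k/k$. Both claims follow.
\end{proof}

\section{Conclusion}

When statements are judged one at a time, hallucination detection from positive examples is possible for exactly the collections of finite VC dimension. Against an oblivious LLM, expert labels reduce the corpus size by a factor of about $1/\beta$. They do not enlarge the family of detectable collections, and they do not change the worst-case cost of exposing the verdicts or the corpus to the LLM.

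The results have two main limitations. First, our detector is not computationally efficient, and it is open which natural collections admit efficient label-free detectors. Second, the collection in Theorem~\ref{thm:lower} is artificial and very large. Some largeness is unavoidable. For finite $\cL$, one can run Algorithm~\ref{alg:base} without restarts, with one voter for each language consistent with the corpus, and let that voter suspect the language's complement. All these complements are simultaneously small with high probability, so $O(\log(|\cL|/\alpha)/(\alpha\beta))$ examples suffice even against a corpus-aware LLM.

It would be valuable to characterize the infinite collections that tolerate a corpus-aware LLM, to find the joint dependence on $d,\alpha,\beta$ and $T$ in the adaptive case, and to allow false statements in the corpus.

\begin{thebibliography}{GKKM20x}\small

\bibitem[ACSZ23]{ACSZ23} I.~Aden-Ali, Y.~Cherapanamjeri, A.~Shetty and N.~Zhivotovskiy. Optimal PAC bounds without uniform convergence. \emph{FOCS}, 2023.

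\bibitem[AM23]{AM23} A.~Azaria and T.~Mitchell. The internal state of an LLM knows when it's lying. \emph{Findings of EMNLP}, 2023.

\bibitem[Ang80]{Ang80} D.~Angluin. Inductive inference of formal languages from positive data. \emph{Information and Control} 45(2), 1980.

\bibitem[BMMZ26]{BMMZ26} S.~Ben-David, F.~Mansouri, A.~Mehrotra and M.~Zampetakis. Surprises in proper positive-only learning. arXiv:2606.28309, 2026.

\bibitem[BPS09]{BPS09} S.~Ben-David, D.~P\'al and S.~Shalev-Shwartz. Agnostic online learning. \emph{COLT}, 2009.

\bibitem[CM25]{CM25} Z.~Chase and I.~Mehalel. Deterministic apple tasting. \emph{COLT}, 2025.

\bibitem[DFH+15]{DFH+15} C.~Dwork, V.~Feldman, M.~Hardt, T.~Pitassi, O.~Reingold and A.~Roth. Preserving statistical validity in adaptive data analysis. \emph{STOC}, 2015.

\bibitem[DXL24]{DXL24} X.~Du, C.~Xiao and Y.~Li. HaloScope: Harnessing unlabeled LLM generations for hallucination detection. \emph{NeurIPS}, 2024.

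\bibitem[EG26]{EG26} E.~Edelman and S.~Goel. Reliable abstention under adversarial injections: Tight lower bounds and new upper bounds. Preprint, 2026.

\bibitem[GHMS23]{GHMS23} S.~Goel, S.~Hanneke, S.~Moran and A.~Shetty. Adversarial resilience in sequential prediction via abstention. \emph{NeurIPS}, 2023.

\bibitem[GKKM20]{GKKM20} S.~Goldwasser, A.~T. Kalai, Y.~T. Kalai and O.~Montasser. Beyond perturbations: Learning guarantees with arbitrary adversarial test examples. \emph{NeurIPS}, 2020.

\bibitem[Gol67]{Gol67} E.~M. Gold. Language identification in the limit. \emph{Information and Control} 10(5), 1967.

\bibitem[GSH23]{GSH23} L.~Gao, J.~Schulman and J.~Hilton. Scaling laws for reward model overoptimization. \emph{ICML}, 2023.

\bibitem[HKKT18]{HKKT18} S.~Hanneke, A.~T. Kalai, G.~Kamath and C.~Tzamos. Actively avoiding nonsense in generative models. \emph{COLT}, 2018.

\bibitem[HKM+20]{HKM+20} A.~Hassidim, H.~Kaplan, Y.~Mansour, Y.~Matias and U.~Stemmer. Adversarially robust streaming algorithms via differential privacy. \emph{NeurIPS}, 2020.

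\bibitem[HMVZ26]{HMVZ26} S.~Hanneke, A.~Mehrotra, G.~Velegkas and M.~Zampetakis. What is learnable in Valiant's theory of the learnable? arXiv:2605.13840, 2026.

\bibitem[HU14]{HU14} M.~Hardt and J.~Ullman. Preventing false discovery in interactive data analysis is hard. \emph{FOCS}, 2014.

\bibitem[JLB+25]{JLB+25} N.~Joshi, G.~Li, S.~Bhandari, S.~P. Kasiviswanathan, C.~Ma and N.~Srebro. Learning to answer from correct demonstrations. Preprint, 2025.

\bibitem[KLZ26]{KLZ26} A.~Kalavasis, S.~Li and M.~Zampetakis. PAC learning to sample: On computational aspects of language generation. arXiv:2611.33464, 2026.

\bibitem[KM24]{KM24} J.~Kleinberg and S.~Mullainathan. Language generation in the limit. \emph{NeurIPS}, 2024.

\bibitem[KMSV25]{KMSV25} A.~Karbasi, O.~Montasser, J.~Sous and G.~Velegkas. (Im)possibility of automated hallucination detection in large language models. \emph{COLM}, 2025. arXiv:2504.17004.

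\bibitem[KMV25]{KMV25} A.~Kalavasis, A.~Mehrotra and G.~Velegkas. On the limits of language generation: Trade-offs between hallucination and mode collapse. \emph{STOC}, 2025.

\bibitem[KV24]{KV24} A.~T. Kalai and S.~S. Vempala. Calibrated language models must hallucinate. \emph{STOC}, 2024.

\bibitem[MLG23]{MLG23} P.~Manakul, A.~Liusie and M.~Gales. SelfCheckGPT: Zero-resource black-box hallucination detection for generative large language models. \emph{EMNLP}, 2023.

\bibitem[Nat87]{Nat87} B.~K. Natarajan. On learning Boolean functions. \emph{STOC}, 1987.

\bibitem[Sau72]{Sau72} N.~Sauer. On the density of families of sets. \emph{Journal of Combinatorial Theory, Series A} 13(1), 1972.

\bibitem[SU15]{SU15} T.~Steinke and J.~Ullman. Interactive fingerprinting codes and the hardness of preventing false discovery. \emph{COLT}, 2015.

\bibitem[Tar08]{Tar08} G.~Tardos. Optimal probabilistic fingerprint codes. \emph{Journal of the ACM} 55(2), 2008.

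\bibitem[WGS24]{WGS24} C.~Wu, A.~Grama and W.~Szpankowski. No free lunch: Fundamental limits of learning non-hallucinating generative models. arXiv:2410.19217, 2024.

\bibitem[YB26]{YB26} J.~Yu and M.~Blanchard. Distribution-free sequential prediction with abstentions. Preprint, 2026.

\end{thebibliography}

\appendix
\section{Preliminaries}\label{app:prelim}

A collection $\cL$ \emph{shatters} a finite set $Q$ if every subset of $Q$ equals $L\cap Q$ for some $L\in\cL$. Its \emph{VC dimension} is the supremum of the sizes of the sets that it shatters. Replacing every language by its complement does not change the dimension.

\begin{lemma}[Sauer's lemma \cite{Sau72}]
If $\cL$ has VC dimension at most $d$ and $q\ge d\ge1$, then $\cL$ induces at most $\sum_{i=0}^d\binom qi\le(eq/d)^d$ labelings of any sequence of at most $q$ points.
\end{lemma}

\begin{lemma}[Kolmogorov's inequality]
If $(X_t)$ is a square-integrable martingale with $X_0=0$, then for every $\lambda>0$,
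\[
\Pr\Big[\max_{t\le T}|X_t|\ge\lambda\Big]\le\lambda^{-2}\sum_{t=1}^T\E\big[(X_t-X_{t-1})^2\big].
\]
\end{lemma}

Angluin's condition \cite{Ang80}, mentioned in Example~\ref{ex:probe}, requires every $L\in\cL$ to have a finite subset that is contained in no $L'\in\cL$ with $L'\subsetneq L$.

\end{document}
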